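# NON-EXISTENCE OF EFFICIENT SOLUTIONS IN INFINITE HORIZON PRODUCTION PLANNING WITH SETUP COSTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study deterministic single-product production planning over an infinite horizon, with setup costs, production capacities and storage limits. Variable costs are continuous, backlogging is not allowed, capacity covers current demand, and stock can always be carried forward. (A plan is *efficient* if no cheaper plan reaches any of its inventory levels at the same date.) Schochetman and Smith proved that efficient plans exist when there are no setup costs or capacities. We construct an instance with no efficient plan. Its storage limit and linear holding cost are constant, its setup costs and capacities have period three, and its demands can approach a periodic sequence as fast as desired. We also show that, even for bounded data and linear variable costs, existence is a complete analytic property, so no Borel condition characterizes it. The example is sharp in two respects: an efficient plan exists if setup costs, capacities or storage limits are eventually absent, and also if the data are eventually periodic.

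*Key words and phrases.* Efficient solutions, lot sizing, setup costs, periodic data, analytic sets.

## 1. Introduction

We consider a production planning problem over discrete time in which every infinite horizon plan may have infinite total cost. A minimal requirement on a plan is then *efficiency*, or finite optimality [4]: each initial segment should be a cheapest way of reaching its final state. Schochetman and Smith showed that efficient solutions exist when action sets are finite [9]. In [10] they allowed compact action sets, and proved existence provided the map from the first $N$ actions to the resulting state is open for infinitely many $N$. They verified this for single-product planning with continuous costs and bounded inventory [10, Theorem 4.1]. Existence under regularity conditions, and the relation to overtaking and average optimality, are also treated in [11].

These results leave out the classical lot sizing models [2, 7, 13], where an action has a discrete part (whether to set up) and a continuous part (how much to make). Infinite horizon results are available for convex costs [12], and for lot sizing with initially constant data [1]. In this paper we show that existence fails for the model with bounded production and inventory [7], although it meets every standing hypothesis of [10, Section 2]. We know of no earlier lot sizing instance without an efficient plan. We then show that openness cannot be replaced by any Borel condition that is both necessary and sufficient.

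We also prove existence theorems that locate the failure. They allow real data and arbitrary continuous variable costs, and they do not assume openness. In particular, the conclusion of [10, Theorem 4.1] survives the addition of setup costs, or of capacities. It survives the addition of both when the data are eventually periodic.

In section 2, we describe the model. Section 3 contains the example and the non-Borel theorem. In section 4, we study limits of finite horizon optima and obtain existence when one feature of the model is absent. Section 5 applies this analysis to periodic data.

## 2. Problem Formulation

The data for period $j=1,2,\dots$ are

- a demand $d_j\ge 0$;
- a production capacity $u_j\in(0,\infty]$ and a storage limit $b_j\in(0,\infty]$;
- a setup cost $K_j\ge0$;
- continuous production and holding costs $p_j,h_j:[0,\infty)\to[0,\infty)$.

We assume throughout that
$$\min(u_j,b_j)<\infty,\qquad d_j\le u_j,\qquad b_j\le b_{j+1}+d_{j+1},\qquad\forall j. \tag{2.1}$$

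An action is a pair $x_j=(z_j,y_j)$, where $z_j\in\{0,1\}$ indicates a setup and $y_j\in[0,u_j]$ is the amount produced. We require $y_j=0$ when $z_j=0$. The state is the inventory, which must satisfy
$$s_0=0,\qquad s_j=s_{j-1}+y_j-d_j\in[0,b_j].$$
A *plan* is a finite or infinite feasible sequence of actions. Its cost through period $N$ is
$$C_N(x)=\sum_{j=1}^N\big(K_jz_j+p_j(y_j)+h_j(s_j)\big).$$
Charging each holding cost one period later, as in [10], would not affect efficiency.

By (2.1), every finite plan can be continued by producing $\max(0,d_j-s_{j-1})$. From a given inventory at a given date, the inventories attainable in a later period $j$ form a compact interval $[\underline s_j,\overline s_j]$, where
$$\underline s_j=\max(0,\underline s_{j-1}-d_j),\qquad \overline s_j=\min(b_j,\overline s_{j-1}+u_j-d_j). \tag{2.2}$$
The feasible action sets are thus non-empty and compact with closed graph, and the transitions and costs are continuous in $(s_{j-1},z_j,y_j)$. These are the standing hypotheses of [10]. In particular, any sequence of plans whose horizons tend to infinity has a subsequence converging componentwise to an infinite plan.

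Let $Q_N(s)$ be the least cost of an $N$-period plan ending at the attainable inventory $s$. The *regret* of a plan $x$ is
$$\rho_N(x)=C_N(x)-Q_N(s_N)\ge0 .$$
It is non-decreasing in $N$, because a cheapest plan to $s_N$ can be followed by the action $x_{N+1}$. We call $x$ *optimal through* $N$ if $\rho_N(x)=0$. An infinite plan is *efficient* if it is optimal through every $N$.

## 3. Non-Existence of Efficient Optima

Both constructions use *blocks* of three consecutive periods. A block has parameters $0<\epsilon\le\frac12$ and $0\le m\le\frac14$, storage limit $1$ in each period, and
$$\text{demands }(\epsilon,\ 1-\epsilon,\ 1-m),\qquad \text{capacities }(1,\ 2,\ 1-m).$$
Write $s\in[0,1]$ for the entering inventory and $v,w,t$ for the inventories ending the three periods. The amounts produced are
$$v-s+\epsilon,\qquad w-v+1-\epsilon,\qquad t-w+1-m. \tag{3.1}$$
The *pattern* of a plan in the block is the set of periods in which it sets up. We call the pattern $\{1,3\}$ a *wait* and the pattern $\{2\}$ a *skip*. To *wait at* $t$ is to wait with $w=t$.

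**3.1 Lemma.** *Every plan satisfies $t\le w$, and has one of the following patterns with the properties shown.*

| Pattern | Properties |
|---|---|
| $\{1,3\}$ | $v=w+1-\epsilon$ and $w\le\min(s,\epsilon)$ |
| $\{2\}$ | $v=s-\epsilon\ge0$, $w=t+1-m$ and $t\le m$ |
| $\{3\}$ | $s=1$, $v=1-\epsilon$ and $w=t=0$ |
| $\{1,2\}$ | $w=t+1-m$ and $t\le m$ |
| $\{2,3\}$ | $v=s-\epsilon\ge0$ |
| $\{1,2,3\}$ | no further restriction |

*Conversely, one can wait at any $t\in[0,\min(s,\epsilon)]$. If $s\ge\epsilon$, one can skip to any $t\in[0,m]$. Pattern $\{1,2,3\}$ can lead from any $s$ to any $t\in[0,1]$.*

*Proof.* The third capacity gives $t\le w$. Omitting the first, second or third setup gives, respectively,
$$v=s-\epsilon,\qquad v=w+1-\epsilon,\qquad w=t+1-m .$$
By the storage limit, the second equation implies $w\le\epsilon\le\frac12$. The third implies $w\ge\frac34$ and $t\le m$. So the second and third setups cannot both be omitted. In a wait, the first amount is $w+1-s\le1$, whence $w\le s$. Pattern $\{3\}$ gives $w=s-1$, whence $s=1$. This proves the table.

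The converse statements follow by substitution in (3.1). For the last one, take $v=\max(0,s-\epsilon)$ and $w=t$. □

We now define the example. Fix any sequence with
$$\tfrac12\ge\epsilon_0\ge\epsilon_1\ge\cdots,\qquad \epsilon_n>0,\qquad n\epsilon_n\to0 .$$
Use blocks $n=0,1,2,\dots$ with $\epsilon=\epsilon_n$ and $m=0$. In block $0$ only, lower the third demand from $1$ to $1-\epsilon_0$, leaving its capacity at $1$. In every block the setup costs are $(4,6,4)$. Finally, $p_j=0$ and $h_j(s)=s$ for all $j$.

Block $0$ allows a small surplus to be made without an extra setup. A surplus of $\epsilon_n$ permits a skip in block $n$, which saves $2$ in setup costs. However, the skip fills the warehouse and leaves no surplus afterwards. A later skip needs a smaller surplus, whose total carrying cost tends to zero. Indefinite postponement also drives Gale's cake-eating example [3], but there the plan that never consumes is efficient. Here we must exclude every plan.

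Let $t_n$ be the inventory ending block $n$. Put
$$V(0)=-2,\qquad V(t)=0\quad(0<t<1),\qquad V(1)=\tfrac52 .$$
Define the *reduced cost* of block $n$ by
$$\gamma_n=(\text{cost of block }n)-(9-\epsilon_n)+V(t_{n-1})-V(t_n),$$
with the term $V(t_{n-1})$ omitted for $n=0$. The sum $\gamma_0+\dots+\gamma_n$ differs from the true cost by a quantity depending only on $n$ and $t_n$. It can therefore be used to test optimality.

**3.2 Lemma.** *For every plan in the example, $\gamma_0>0$. For $n\ge1$ we have $\gamma_n\ge0$, and $\gamma_n\ge\frac12$ unless block $n$ is a wait or a skip. Moreover, for each $k\ge1$ there is a plan $x^k$ with*
$$t_n=0,\qquad \gamma_0+\dots+\gamma_n=(3k-1)\epsilon_k,\qquad\forall n\ge k .$$

*Proof.* A block costs its setups plus $v+w+t$. For $n\ge1$, Lemma 3.1 and the monotonicity of $V$ give the following values.

| Pattern | Reduced cost |
|---|---|
| $\{1,3\}$ | $2w+t+V(s)-V(t)\ge0$ |
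| $\{2\}$ | $s+V(s)>0$ |
| $\{3\}$ | $-4+V(1)-V(0)=\frac12$ |
| $\{1,2\}$ | at least $2+V(s)-V(0)\ge2$ |
| $\{2,3\}$ | at least $1+2t-V(t)\ge\frac12$ |
| $\{1,2,3\}$ | at least $3+2t-V(t)\ge\frac52$ |

Block $0$ needs its first setup and at least one other. Pattern $\{1,2,3\}$ gives $\gamma_0\ge14-9-\frac52>0$. Pattern $\{1,2\}$ forces $t_0\le\epsilon_0$, so $\gamma_0\ge10-9>0$. Pattern $\{1,3\}$ forces $v=1-\epsilon_0$ and $w=0$. It attains exactly the inventories $t_0\in[0,\epsilon_0]$, with $\gamma_0=t_0-V(t_0)>0$.

Let $x^k$ use this last pattern to reach $t_0=\epsilon_k$. It then waits at $\epsilon_k$ in blocks $1,\dots,k-1$, skips in block $k$, and waits at $0$ thereafter. Its reduced costs sum to $\epsilon_k+3(k-1)\epsilon_k+\epsilon_k$. □

We can now prove the first of our main results.

**3.3 Theorem.** *The example has no efficient plan.*

*Proof.* Suppose $x$ is efficient. For $n\ge2$, its inventory $t_n$ can also be reached by following $x^1$ through block $n-1$ and then using pattern $\{1,2,3\}$. The total reduced cost of that plan is bounded independently of $n$. Hence $\sum_n\gamma_n(x)<\infty$. By Lemma 3.2, all sufficiently late blocks of $x$ are waits or skips.

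Choose $k$ with $(3k-1)\epsilon_k<\gamma_0(x)$. If $x$ had $t_n=0$ for some $n\ge k$, then $x^k$ would reach that state more cheaply. So $t_n>0$ for all $n\ge k$. A skip ends at $0$, and therefore all sufficiently late blocks of $x$ are waits.

It follows that $0<t_n\le\epsilon_n$ for large $n$, so $t_n\to0$. Hence there are consecutive waits, in blocks $n$ and $n+1$, with $t_{n+1}<t_n$. By Lemma 3.1 we may replace both by waits at $t_{n+1}$. This leaves the inventory ending block $n+1$ unchanged and saves at least $3(t_n-t_{n+1})>0$ in holding cost, a contradiction. □

*Remark.* Every plan in the example is beaten, by a fixed positive amount at all large horizons, by a plan differing from it in finitely many periods. So there is no overtaking or weakly overtaking optimum either. The failure is not due to a lack of reachability: after block $0$, any inventory can be reached from any other within one block.

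We turn next to criteria for existence. Let $\mathcal P$ be the set of instances with $b_j=1$, $h_j=0$ and $p_j(y)=\pi_jy$, where
$$0\le d_j\le u_j,\qquad \tfrac12\le u_j\le2,\qquad 0\le K_j\le16,\qquad 0\le\pi_j\le1 .$$
With the product topology on the sequences $(d_j,u_j,K_j,\pi_j)$, this is a compact metrizable space.

Let $(\mu_n,m_n]$, $n\ge1$, be intervals with $-\frac14\le\mu_n<m_n$ and $0\le m_n\le\frac14$. Suppose that
$$\text{for every }k\text{ there is an }n\text{ with }\mu_n<\mu_k\text{ and }m_n\ge m_k. \tag{3.2}$$
We associate with them an instance in $\mathcal P$. Period $1$ has $(d_1,u_1,K_1,\pi_1)=(\frac12,1,0,1)$, and all later $\pi_j$ are zero. It is followed by blocks $n=1,2,\dots$ with
$$\epsilon=\epsilon_n=\tfrac14+\tfrac1{4n},\qquad m=m_n,\qquad \text{setup costs }(4,\ 16-r_n,\ 12),$$
where $r_n=\epsilon_n-\mu_n\in(0,\frac34]$.

**3.4 Lemma.** *The efficient plans of this instance are in one-to-one correspondence with the points of*
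$$E=[0,\tfrac14]\setminus\bigcup_{n\ge1}(\mu_n,m_n].$$

*Proof.* Put $\epsilon_0=\frac12$. Let $t_0\in[0,\epsilon_0]$ be the inventory ending period $1$, and let $t_n$ be the inventory ending block $n$. Let $G_n$ be the cost through block $n$, less $\frac12+16n$. Then $G_0=t_0$. For the six patterns, in the order of Lemma 3.1, the increment $G_n-G_{n-1}$ equals
$$0,\qquad -r_n,\qquad -4,\qquad 4-r_n,\qquad 12-r_n,\qquad 16-r_n .$$

Call a plan *regular* if it only waits and skips. A regular plan has $t_n\le\epsilon_n$. It skips at most once, since afterwards it enters each block with at most $\frac14$. If it has not skipped by block $n$, then $G_n=t_0\ge t_n$. If it skipped in block $k\le n$, then $t_n\le m_k$ and $t_0\ge\epsilon_k$, so $G_n=t_0-r_k\ge\mu_k$.

Both bounds on $G_n$ can be attained. For the first, wait at a constant level. For the second, wait at $\epsilon_k$, skip in block $k$ to the desired level, and wait there. Thus the least value of $G_n$ over regular plans ending at $t\in[0,\epsilon_n]$ is
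$$g_n(t)=\min\big(\{t\}\cup\{\mu_k: k\le n,\ t\le m_k\}\big)\in[-\tfrac14,\tfrac12].$$

We claim that a plan optimal through block $n$ is regular through that block if $t_n\le\epsilon_n$, and has $G_n\ge10$ otherwise. This is clear for $n=0$. Assume it for $n-1$, so that $G_{n-1}\ge-\frac14$ in either case.

- If $t_n>\epsilon_n$, the last pattern is $\{2,3\}$ or $\{1,2,3\}$. Then $G_n\ge G_{n-1}+11\ge10$.
- If $t_n\le\epsilon_n$, optimality gives $G_n\le\frac12$, so $G_{n-1}<10$. The plan is therefore regular through block $n-1$, which rules out pattern $\{3\}$. The other three irregular patterns add at least $3$ to $G_{n-1}$, which is also impossible.

This proves the claim.

Now let $x$ be efficient. Comparison with a plan that waits at $0$ and then uses $\{1,2,3\}$ gives $G_n\le16$. Each block with $t_n>\epsilon_n$ adds at least $11$, so $t_n\le\epsilon_n$ infinitely often. By the claim, $x$ is regular throughout, and $G_n=g_n(t_n)$ for all $n$.

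Suppose $x$ skips in block $k$, and take $n$ as in (3.2). For $N\ge\max(n,k)$ we get $g_N(t_N)\le\mu_n<\mu_k\le G_N$, a contradiction. So $x$ always waits, and
$$t_0=G_n=g_n(t_n)\le t_n\le t_0,\qquad\forall n .$$
Thus $x$ waits at $t_0$ forever, $t_0\le\inf_n\epsilon_n=\frac14$, and $g_n(t_0)=t_0$ for all $n$. These last two conditions say that $t_0\in E$.

Conversely, for $t\in E$ the plan that waits at $t_0=t$ forever has $G_n=g_n(t)$ for all $n$. By the claim it is optimal through every block, hence efficient. □

Recall that a subset of a Polish space is *analytic* if it is the projection of a Borel set in a product of Polish spaces. It is *complete analytic* if, in addition, every analytic subset of $\mathbb N^{\mathbb N}$ is its preimage under some continuous map. Such a set is not Borel. A *tree* is a set of finite sequences of positive integers closed under taking initial segments. With the product topology on trees, those having an infinite branch form a complete analytic set [5, Theorem 27.1].

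**3.5 Theorem.** *The set $\mathcal E$ of instances in $\mathcal P$ that have an efficient plan is complete analytic. Moreover, there is no Borel set $\mathcal B\subseteq\mathcal P$ such that $\mathcal B\cap\mathcal E$ is the set of instances with exactly one efficient plan.*

*Proof.* For fixed $N$, the statement that a plan is feasible and optimal through $N$ is a first-order statement over the reals in finitely many coordinates of the instance and the plan. By the Tarski–Seidenberg theorem it defines a Borel set. Intersecting over $N$ and projecting shows that $\mathcal E$ is analytic.

Define intervals $J_\tau$, indexed by finite sequences, as follows. Let $J_\emptyset=(0,\frac14]$. If $J_\tau=(a,a+\ell]$, let
$$J_{\tau i}=(a+2^{-i}\ell,\ a+2^{1-i}\ell],\qquad i\ge1 .$$
These intervals partition $J_\tau$, have length at most $\ell/2$, and have closures contained in $J_\tau$. Taking nested intersections therefore gives a bijection from the infinite sequences of positive integers onto $(0,\frac14]$.

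Given a tree $T$, put $L_\tau=J_\tau$ if $\tau\notin T$, and $L_\tau=(-\frac14,0]$ if $\tau\in T$. For one extra index $*$, put $L_*=(-\frac14,0]$. Replace each $L_\tau=(a,m]$, including $L_*$, by the intervals
$$\big(a+2^{-k}(m-a),\ m\big],\qquad k\ge1,$$
whose union is $L_\tau$. List all these intervals using a fixed enumeration of the pairs $(\tau,k)$.

The list satisfies (3.2). Its set $E$ corresponds, under the bijection above, to the infinite branches of $T$. Each datum of the associated instance depends on the membership in $T$ of at most one sequence, so the instance depends continuously on $T$. By Lemma 3.4, $\mathcal E$ is complete analytic.

For the last assertion, form a tree $T'$ from all finite strings of $1$'s and all sequences $2\tau$ with $\tau\in T$. The instance associated with $T'$ depends continuously on $T$ and always lies in $\mathcal E$. It has exactly one efficient plan if and only if $T$ has no infinite branch. The preimage of $\mathcal B$ would thus be a non-Borel set of trees, which is impossible. □

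*Remark.* The theorem rules out every existence criterion built by countable conjunctions and disjunctions from first-order statements about the finite horizon problems. The openness condition of [10] has this form on $\mathcal P$.

## 4. Existence of Efficient Optima

We return to the general model of section 2. A limit of finite horizon optima can fail to be efficient only in a restricted way.

**4.1 Lemma.** *Let $x^k$ be plans, optimal through horizons tending to infinity, that converge componentwise to $x$. Suppose $\rho_{N_0}(x)>0$.*

*(a) For each $N\ge N_0$, we have $s^k_N>s_N$ for all large $k$.*

*(b) Let $N\ge N_0$, and let $x'$ be an $N$-period plan ending at $s_N$ with $C_N(x')<C_N(x)$. If $z'_N=1$ or $K_N=0$, then $y'_N=u_N$.*

*(c) If $N>N_0$, and $z_N=1$ or $K_N=0$, then $y_N=u_N$.*

*Proof.* Fix $N\ge N_0$ and any plan $x'$ ending at $s_N$ with $C_N(x')<C_N(x)$. One exists because regret is non-decreasing. We have $Q_N(s_N^k)=C_N(x^k)\to C_N(x)$. Hence there is no subsequence along which plans ending at $s_N^k$ have costs tending to $C_N(x')$.

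(a) Suppose $s_N^k\le s_N$ for infinitely many $k$. Keep the setups of $x'$, but stop producing once cumulative production reaches $d_1+\dots+d_N+s_N^k$. These plans are feasible, end at $s^k_N$, and converge to $x'$. This is a contradiction.

(b) Suppose $y'_N<u_N$. Set up in period $N$, at no extra charge, and produce $y'_N+s_N^k-s_N$. By (a) this is feasible for large $k$, and we obtain the same contradiction.

(c) Apply (b) to a cheapest plan to $s_{N-1}$, followed by the action $x_N$. □

The next result shows that setup costs, capacities and storage limits are each needed in Theorem 3.3. Case (ii) extends the existence assertion of [10, Theorem 4.1] to arbitrary setup costs.

**4.2 Theorem.** *Assume (2.1). An efficient plan exists in each of the following cases:*

*(i) $K_j=0$ for all large $j$;*

*(ii) $u_j=\infty$ for all large $j$;*

*(iii) $d_j=0$ for all large $j$;*

*(iv) $\overline s_{j-1}+u_j-d_j\le b_j$ for all large $j$, where $\overline s_j$ is given by (2.2) with $\overline s_0=0$. This includes the case in which $b_j=\infty$ for all large $j$.*

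*Proof.* In case (iv), let the inequality hold for $j>N_1$. For $N>N_1$, every plan ending at $\overline s_N$ must pass through $\overline s_{N_1}$ and produce at capacity afterwards. So a cheapest plan to $\overline s_{N_1}$, followed by production at capacity forever, is efficient.

In the other cases, let $x^k$ be a cheapest $k$-period plan ending with zero inventory, and pass to a subsequence converging to $x$. If $x$ is efficient we are done. Otherwise Lemma 4.1 applies, with $N_0$ as large as we wish.

In case (i), take $N_0$ so that $K_N=0$ for $N>N_0$. For such $N$, parts (b) and (c) show that a cheapest plan to $s_N$ produces the same amount in period $N$ as $x$ does. It therefore passes through $s_{N-1}$, and $\rho_N(x)=\rho_{N-1}(x)$. Replacing the first $N_0$ actions of $x$ by a cheapest plan to $s_{N_0}$ now gives an efficient plan.

In case (ii), part (c) shows that $x$ eventually stops producing. By feasibility, its production through period $N$ is then at least $\sum_{j\ge1}d_j$ for all large $N$. The same conclusion is immediate in case (iii). But each $x^k$ produces at most $\sum_{j\ge1}d_j$ in total. Thus $s_N^k\le s_N$, contrary to (a). □

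## 5. Application to Periodic Production Planning

Suppose now that the data $(d_j,u_j,b_j,K_j,p_j,h_j)$ have period $P$ for $j\ge j_0\ge1$. Divide the periods after $j_0$ into *seasons* of length $P$. The data may be irrational and the costs nonlinear, so the problem need not reduce to one with finitely many states.

Three degenerate cases are settled by Theorem 4.2.

- If some $b_j$ is infinite, then so are all later ones by (2.1), and (iv) applies.
- If seasonal demand is zero, (iii) applies.
- If $u_j=d_j$ throughout a season, then $\overline s_j=\min(b_j,\overline s_{j-1})$ for $j>j_0$. This sequence is eventually constant, and (iv) applies.

We exclude these cases until the statement of Theorem 5.4.

Inventories between seasons lie in $I=[0,b_{j_0}]$, and the cost of any season lies in some fixed interval $[0,B]$. For $s\in I$, let $A_n(s)$ be the least cost of $n$ seasons starting from $s$, with the final inventory unrestricted. Put $A_0=0$.

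**5.1 Lemma.** *There are constants $\lambda$ and $M$, and a non-decreasing function $\omega$ with $\omega(0)=\omega(0+)=0$, such that $\hat A_n=A_n-n\lambda$ satisfies*
$$|\hat A_n(s)|\le M,\qquad \hat A_n(s')\le\hat A_n(s)+\omega(s'-s)$$
*for all $n\ge0$ and all $s\le s'$ in $I$.*

*Proof.* Consider (2.2). Since seasonal capacity exceeds seasonal demand, the upper endpoint started from $0$ eventually meets a storage limit. From then on it agrees with the upper endpoint started from any $s\in I$. The lower endpoint is $0$ once cumulative demand reaches $\max I$. Choose $R$ so that both events occur within $R$ seasons. The set attainable after $R$ seasons is then independent of the starting inventory.

By changing only the first $R$ seasons of a plan, we obtain $\sup A_n-\inf A_n\le RB$. This also holds trivially for $n<R$. The sequence $\sup A_n$ is subadditive and $\inf A_n$ is superadditive. By Fekete's lemma they have a common growth rate $\lambda$, with $\inf A_n\le n\lambda\le\sup A_n$. Take $M=RB$.

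Next, take a plan starting from $s$, and let $X_j$ be $s$ plus its cumulative production. For $s'\ge s$, replace $X_j$ by $\max(X_j,s')$ and keep the setups. The new plan starts from $s'$ and produces no more in any period. Its inventory is the larger of the old inventory and what remains of $s'$, so it is feasible by (2.1).

The two plans differ only in the first $R$ seasons. There each production amount and each inventory changes by at most $s'-s$. Uniform continuity of the finitely many cost functions on the relevant compact intervals gives $\omega$. □

Subtract $\lambda$ from the cost of each season, and call the result the *net cost*. Define
$$W(s)=\liminf_{n\to\infty}\hat A_n(s),\qquad \Phi(s)=\inf_{n\ge0}\hat A_n(s).$$
This normalization follows Leizarowitz [6], who treats continuous, everywhere finite transition costs. The functions $W$ and $\Phi$ are free-endpoint analogues of the Peierls barrier and of Mañé's action potential [8]. In our setting they may be discontinuous, and the main work is to control their jumps.

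Clearly $\Phi\le W$ and $\Phi\le0$. Both $\Psi=W$ and $\Psi=\Phi$ are bounded and satisfy
$$\Psi(s')\le\Psi(s)+\omega(s'-s)\qquad\text{for }s\le s'. \tag{5.1}$$
Also, if some season leads from $s$ to $t$ at net cost $c$, then
$$\Phi(s)\le c+\Phi(t). \tag{5.2}$$

**5.2 Lemma.** *Let $\Psi$ be bounded and satisfy (5.1), and let $\delta>0$.*

*(a) For $s<\max I$ the right limit $\Psi(s+)$ exists, and $\Psi(s')\le\Psi(s+)+\omega(s'-s)$ for $s'>s$.*

*(b) The set $F_\delta(\Psi)=\{s<\max I:\Psi(s+)\le\Psi(s)-\delta\}$ is finite.*

*(c) If $t^k\to t$ and $\limsup_k\Psi(t^k)\le\Psi(t)-\delta$, then $t^k>t$ for large $k$, and $t\in F_\delta(\Psi)$.*

*Proof.* By (5.1), $\Psi(s')\le\liminf_{a\downarrow s}\Psi(a)+\omega(s'-s)$ for $s'>s$. Letting $s'\downarrow s$ proves (a).

If $f<f'$ lie in $F_\delta(\Psi)$ and $\omega(f'-f)\le\delta/2$, then (a) gives $\Psi(f')\le\Psi(f)-\delta/2$. Since $\Psi$ is bounded, every sufficiently short interval contains only finitely many points of $F_\delta(\Psi)$. This proves (b).

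Finally, $t^k\le t$ implies $\Psi(t^k)\ge\Psi(t)-\omega(t-t^k)$. This proves (c). □

The next lemma excludes, for periodic data, the phenomenon behind Theorem 3.3: an arbitrarily small surplus that is worth a fixed positive amount.

**5.3 Lemma.** *For every $\delta>0$, the set $F_\delta(\Phi)$ is empty.*

*Proof.* Suppose the finite set $F=F_\delta(\Phi)$ is non-empty, and put
$$U_k=\bigcup_{f\in F}\,(f,\ f+1/k).$$
Take $k$ so large that $U_k\subseteq I$ and $\omega(1/k)+1/k<\delta$. By Lemma 5.2(a) and $\Phi\le0$, we have $\Phi<-1/k$ on $U_k$.

Choose $a\in U_k$ and a plan of finitely many seasons from $a$ with net cost at most $\Phi(a)+1/k$. Let it end at $a'$. To each of its seasons, leading from $s$ to $t$ at net cost $c$, assign the slack $c+\Phi(t)-\Phi(s)$. These slacks are non-negative by (5.2), and so is $-\Phi(a')$. Together they sum to at most $1/k$.

In particular $\Phi(a')\ge-1/k$, so $a'\notin U_k$. Some season of the plan therefore leads from a point $s^k\in U_k$ to a point $t^k\notin U_k$, at a net cost $c^k$ satisfying
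$$c^k+\Phi(t^k)\le\Phi(s^k)+1/k .$$
Let $\xi^k=(\xi_0^k,\dots,\xi^k_P)$ be the inventory path of this season.

Pass to a subsequence on which the setups are fixed, $s^k\in(f,f+1/k)$ for a fixed $f\in F$, and $\xi^k\to\xi$. The limit is a feasible season with those setups, leading from $f$ to some $t$ at net cost $c=\lim c^k$. By (5.2),
$$c+\limsup_k\Phi(t^k)\le\Phi(f+)\le\Phi(f)-\delta\le c+\Phi(t)-\delta .$$
Lemma 5.2(c) gives $t\in F$ and $t^k>t$ for large $k$. Consequently,
$$c+\Phi(t+)\le\Phi(f)-\delta. \tag{5.3}$$

Put $e_k=s^k-f$. Since $t\in F$ and $t<t^k\notin U_k$, we have $t^k-t\ge1/k>e_k>0$. Define
$$\eta^k_j=\max(\xi_j,\ \xi^k_j-e_k),\qquad 0\le j\le P .$$
This path starts at $f$, ends at $t^k-e_k>t$, and respects the inventory bounds. Each increment of the maximum of two sequences lies between their corresponding increments. So each production amount of $\eta^k$ lies between those of $\xi$ and $\xi^k$, and $\eta^k$ is feasible with the same setups.

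Finally, $\eta^k\to\xi$. Applying (5.2) to $\eta^k$ and letting $k\to\infty$ gives $\Phi(f)\le c+\Phi(t+)$, contrary to (5.3). □

**5.4 Theorem.** *Every instance satisfying (2.1) whose data are eventually periodic has an efficient plan.*

*Proof.* The degenerate cases have already been settled. Otherwise, let $H_n$ be the least cost of a plan through period $j_0+nP$, less $n\lambda$. By Lemma 5.1 the sequence $H_n$ is bounded. Choose $n_k\to\infty$ with $H_{n_k}\to H=\liminf_n H_n$. Choose plans $x^k$ attaining $H_{n_k}$, and pass to a subsequence converging to a plan $x$. We show that $x$ is efficient.

Let $t_n$ and $t_n^k$ be the inventories of $x$ and $x^k$ ending period $j_0+nP$. Put $c_n=C_{j_0+nP}(x)-n\lambda$. The tail of $x^k$ is a cheapest continuation from $t_n^k$, so for fixed $n$,
$$\hat A_{n_k-n}(t^k_n)\longrightarrow H-c_n. \tag{5.4}$$
In particular, the sequence $c_n$ is bounded.

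Suppose $x$ is not efficient. Then there is $\delta>0$ with $\rho_{j_0+nP}(x)\ge\delta$ for all large $n$. Fix such an $n$. A cheapest plan to $t_n$ can be continued for any number $l$ of seasons, so $H_{n+l}\le c_n-\delta+\hat A_l(t_n)$. Hence
$$H-c_n\le W(t_n)-\delta .$$

By Lemma 4.1(a), $t_n^k>t_n$ for large $k$, so $t_n<\max I$. For any $s>t_n$ in $I$, we eventually have $t_n<t_n^k<s$. Lemma 5.1 and (5.4) then give $W(s)\le H-c_n+\omega(s-t_n)$. Therefore
$$W(t_n+)\le H-c_n\le W(t_n)-\delta .$$

Thus $t_n$ lies in the finite set $F_\delta(W)$ for all large $n$, and some $f\in F_\delta(W)$ is visited infinitely often. Along a subsequence of these visits, $c_n$ converges. The portions of $x$ between such visits supply arbitrarily long plans from $f$ to $f$ whose net costs tend to $0$.

Placing these plans in front of a cheapest $l$-season plan from $f$ shows that $W(f)\le\hat A_l(f)$ for every $l$. Hence $W(f)=\Phi(f)$. Since $\Phi\le W$, it follows that
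$$\Phi(f+)\le W(f+)\le W(f)-\delta=\Phi(f)-\delta .$$
This contradicts Lemma 5.3. □

Theorems 3.3 and 5.4 can be compared on a single plant, with capacities $(1,2,1)$, setup costs $(4,6,4)$, storage limit $1$ and unit holding cost. Under the repeating demands $(0,1,1)$ it has an efficient plan. It still has one after any finite number of demands are changed within capacity. Yet a perturbation of the demands that is as small, and decays as fast, as we please can leave it with none.
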